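# Exact Minimax Prediction of Large Volatility Matrices with Freely Moving Eigenvectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Factor-based predictors of large volatility matrices usually hold the factor eigenvectors fixed, or confine them to one small fixed space. This paper lets the factor space follow an arbitrary path from day to day. In a Gaussian factor diffusion observed with microstructure noise, we obtain the exact limit of the minimax prediction risk under squared error and QLIKE losses. The risk is determined by one matrix equation. It has a sharp threshold, governed by the operator norm of the sum of the Kronecker squares of the daily factor volatility matrices. We propose the Kronecker Tensor Principal Component Analysis (KT-PCA) procedure, which attains this risk without knowing the number of factors, their strengths, or how their eigenvectors have moved. When the motion is stationary, one additional day of data suffices to learn the prediction rule as well. KT-PCA can predict factors that are arbitrarily weaker than those recovered by PCA of any nonnegatively weighted average of daily volatility estimators.

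## 1 Introduction

Forecasts of volatility matrices are basic inputs to risk control and asset allocation, and intraday prices are now their main source of information. Many estimators recover a day's integrated volatility from such prices despite microstructure noise. They include two-scale estimators (Zhang et al., 2005), pre-averaging (Jacod et al., 2009), and spectral methods (Bibinger et al., 2014).

Dynamic models, such as the heterogeneous autoregressive (HAR) model (Corsi, 2009), turn these daily estimates into forecasts. With many assets, they are combined with a factor structure and principal orthogonal complement thresholding (POET) (Fan et al., 2013). Kim and Fan (2019) and Shin et al. (2021) model the factor eigenvalues and keep the eigenvectors constant, although the evidence points to moving loadings (Su and Wang, 2017; Kong and Liu, 2018). In response, Choi and Kim (2024) stacked the daily matrices into a tensor of low Tucker rank and derived convergence rates for their Projected Tensor POET (PT-POET) predictor. Yuan et al. (2026) impose a related restriction on autoregressive coefficients.

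In the model of Choi and Kim, each daily factor matrix has the same rank as the common loading matrix. Eigenvectors may therefore rotate inside the factor space, but the space itself cannot move. This leaves the motivating question open: how well can a large volatility matrix be predicted when its eigenvectors move freely, and by what method?

This paper answers the question exactly in a Gaussian factor diffusion with $p$ assets, $m$ prices per day, and noise standard deviation $\eta$. We consider factor eigenvalues of order $p/\sqrt m$, where the estimation error of a daily eigenvector is comparable to the eigenvector itself. Days must then be pooled, even though their eigenvectors differ. There are three main results.

1. We find the limit of the minimax risk for every path of the factor volatility matrices $\Psi_1,\dots,\Psi_{D+1}$. The optimal forecast generally involves products of matrices from different days.
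2. A spectral procedure, KT-PCA, attains this limit. It needs no knowledge of the past path. Under stationarity, it needs no model for the dynamics either.
3. Some part of the factor space can be recovered if and only if, in the limit,
$$\frac{\sqrt m}{4\eta p}\Big\|\sum_{l=1}^D\Psi_l\otimes\Psi_l\Big\|>1 .$$
Rolling-window and kernel PCA can miss this threshold by an arbitrarily large factor.

For constant eigenvectors, thresholds and optimal corrections were developed by Baik et al. (2005), Paul (2007), Onatski (2012), Donoho et al. (2018), and Hong et al. (2023). The closest work with different eigenvectors concerns Bayesian multi-view models. Reeves (2020) gives a general variational formula for their mutual information under a known prior, and Rossetti and Reeves (2023) analyze message passing for them. Our equation (3.1) is the analogue of their fixed-point equations, with Gaussian priors and a continuum of noise levels. Mergny and Zdeborová (2025) study spectral thresholds for two correlated views.

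Our contribution is a frequentist result for any path and any rank, together with a procedure that attains the whole risk without a prior or an informative initialization. The operator we use is a relative of the Bethe Hessian of Saade et al. (2014). The proof borrows the standard device of concentrating posterior overlaps with Gaussian side information (Barbier, 2021), and a matrix inequality of Bandeira et al. (2023). Its main step shows that the posterior mean is nearly a null vector of an observable operator. This gives both the lower bound and the procedure.

Section 2 sets up the model and KT-PCA. Section 3 states the asymptotic results, and Section 4 works out a stationary example. Section 5 concludes. The proofs are in the Appendix.

## 2 Model Setup and Estimation Procedure

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, $\langle A,B\rangle=\operatorname{tr}(A^\top B)$, and $\preceq$ for the positive semidefinite order. The Moore–Penrose inverse is $A^+$, and $[A]_+$ is the positive semidefinite matrix nearest to $A$ in Frobenius norm. Scalar functions act on symmetric matrices through their eigenvalues.

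### 2.1 A Model Setup

The log-prices start at $X(0)=0$ and satisfy
$$dX(t)=B_l\,dW(t)+dW^*(t),\qquad t\in(l-1,l],\quad l=1,\dots,D+1,$$
where $B_l$ is a $p\times r_l$ loading matrix and $W,W^*$ are independent standard Brownian motions of matching dimensions. The integrated volatility matrix of day $l$ is
$$\Gamma_l=\Psi_l+I,\qquad \Psi_l=B_lB_l^\top .$$
For $l\le D$, we observe
$$Y_{l,k}=X(l-1+k/m)+\eta\,e_{l,k},\qquad k=1,\dots,m,$$
where the $e_{l,k}$ are independent $N(0,I_p)$ vectors, independent of $X$, and $\eta>0$ is known.

The loadings are deterministic. Random loadings that are independent of $W$, $W^*$ and the noise are covered by conditioning. A "day" may be any period of fixed length. A known idiosyncratic volatility matrix $\Sigma$, with noise covariance $\eta^2\Sigma$, reduces to this model by whitening.

Set
$$\lambda=2\eta p/\sqrt m,\qquad B=(B_1,\dots,B_{D+1}),\qquad R=r_1+\dots+r_{D+1}.$$
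The polar decomposition gives $B=\sqrt\lambda\,QC^{(p)}$, where $Q$ is $p\times R$ with orthonormal columns and $C^{(p)}=(B^\top B/\lambda)^{1/2}$. Partitioning the columns of $C^{(p)}$ in the same way as those of $B$, we obtain
$$\Psi_l=\lambda\,Q\,C_l^{(p)}C_l^{(p)\top}Q^\top. \tag{2.1}$$
This is a Tucker representation of the factor volatility tensor, but it imposes no restriction. Its rank $R$ allows an entirely new factor space on every day.

We predict $\Gamma_{D+1}$ under the two losses
$$\mathrm{MSPE}=\lambda^{-2}\|\widehat\Gamma-\Gamma_{D+1}\|_F^2,\qquad 
\mathrm{QLIKE}=\operatorname{tr}(\widehat\Gamma^{-1}\Gamma_{D+1})-\log\det(\widehat\Gamma^{-1}\Gamma_{D+1})-p .$$
Since $B_{D+1}$ is arbitrary, the target may also be a HAR combination of past matrices with nonnegative weights, or one of the past matrices itself.

A *word* is a finite nonempty sequence $\omega=(l_1,\dots,l_k)$ of days in $\{1,\dots,D\}$. For matrices $F_1,\dots,F_D$, write $F_\omega=F_{l_1}\cdots F_{l_k}$. A *prediction rule* is a finite sum $g(F)=\sum_\omega\beta_\omega F_\omega$. HAR rules use only words of length one.

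### 2.2 Kronecker Tensor PCA

For $0\le j<m$, let $a_j=1+4m\eta^2\sin^2(\pi j/2m)$. The sine transforms
$$y_{lj}=\sqrt{2/a_j}\,\sum_{k=1}^{m-1}\sin(\pi jk/m)\,(Y_{l,k+1}-Y_{l,k}),\qquad 1\le j<m,$$
diagonalize the covariance of the differenced noise. They are therefore independent, with
$$y_{lj}\sim N(0,\;I+\Psi_l/a_j). \tag{2.2}$$

A *candidate* is a tuple $\widetilde C=(\widetilde C_1,\dots,\widetilde C_D)$ of matrices with a common number $q$ of rows. Given integers $n$ and $K$, a list of candidates, and a rule $g$, KT-PCA proceeds as follows.

1. From the lowest $n$ frequencies, compute
$$S_l=\frac1{\lambda n}\sum_{j=1}^n a_j\,(y_{lj}y_{lj}^\top-I).$$

2. For each candidate, put $\widetilde G_{lj}=\lambda\widetilde C_l\widetilde C_l^\top/a_j$. From the remaining frequencies, form the self-adjoint operator on $p\times q$ matrices
$$\mathcal H_{\widetilde C}(V)=V+\frac1p\sum_{l=1}^D\sum_{j>n}\Big\{V\widetilde G_{lj}-y_{lj}y_{lj}^\top V\widetilde G_{lj}(I+\widetilde G_{lj})^{-1}\Big\}. \tag{2.3}$$
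Its $pq\times pq$ matrix is a sum of Kronecker products.

3. For each candidate, retain the eigenvectors whose eigenvalues lie strictly below the $(K+1)$th smallest. Each is a $p\times q$ matrix. Let $\Pi$ be the projection onto the span of all their columns, over all candidates.

4. Let $h_\lambda(u)=1-(1+\lambda u)^{-1/2}$ and $\psi(u)=(\sqrt{u^2+4u}-u)/2$. Compute
$$\widehat F_l=[\Pi S_l\Pi]_+,\qquad \widehat P=\psi\Big(\sum_{l=1}^D\widehat F_l\,h_\lambda(\widehat F_l)\Big).$$

5. For each word in $g$, set $M_\omega=\widehat F_{l_1}\widehat P^+\widehat F_{l_2}\cdots\widehat P^+\widehat F_{l_k}$. The forecast is
$$\widehat\Gamma_{D+1}=I+\lambda\Big[\sum_\omega\beta_\omega M_\omega\Big]_+ .$$

Steps 2 and 3 replace the mode-1 singular value decomposition of tensor methods. Projection loses part of each factor, and $\widehat P$ estimates the part that is retained. Its inverse in Step 5 prevents this loss from being repeated at every multiplication.

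### 2.3 Choice of Tuning Parameters

We take $n=\lfloor m^{1/4}\rfloor$ and $K=\lceil\log m\rceil$. Fix any enumeration of all candidates with rational entries, allowing blocks with no columns. Use those among the first $K$ that have $q\le K$. Then $\operatorname{rank}\Pi\le K^3$, and the procedure takes time polynomial in $p$ and $m$.

This universal list is a theoretical device. The proof needs only a candidate close to the recoverable part of the core in (2.1), so a parametric model for the motion permits a much smaller grid.

The rule can also be estimated. Suppose that day $0$ is observed as well, and let $M_\omega^-$ be computed from days $0,\dots,D-1$. Over words of length at most $k$, define
$$\widehat\beta=\arg\min_\beta\Big\|S_D-\sum_\omega\beta_\omega M_\omega^-\Big\|_F^2+\tau\|\beta\|^2,\qquad\tau>0. \tag{2.4}$$

## 3 Asymptotic Properties

The results rest on the following assumption.

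**Assumption 3.1.**

(i) $D$, $\eta$, and the ranks $r_l$ are fixed, $m\to\infty$, and $\lambda\to\lambda_0\in(0,\infty]$.

(ii) $C^{(p)}\to C=(C_1,\dots,C_{D+1})$, and each $C_l$ has full column rank.

**Remark 3.1.** Part (i) allows $p$ to be of order $\sqrt m$ or arbitrarily larger. Part (ii) holds along subsequences whenever the $r_l$ factor eigenvalues of each day are of order $p/\sqrt m$. It involves no smoothness in time, eigengap, or incoherence condition.

Write $F_l=C_lC_l^\top$ and $h=h_{\lambda_0}$, with $h_\infty(u)=1\{u>0\}$. Let $P$ be the largest positive semidefinite solution of
$$P=A(P)\{I+A(P)\}^{-1},\qquad A(H)=\sum_{l=1}^DC_l\,h(C_l^\top HC_l)\,C_l^\top . \tag{3.1}$$
Lemma A.1 shows that it exists. Let $\mathfrak A$ be the linear span of all products $F_\omega$. Let $\bar F$ be the orthogonal projection of $F_{D+1}$ onto $\mathfrak A$ in the Frobenius inner product.

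We first describe what KT-PCA recovers.

**Proposition 3.1.** *Under Assumption 3.1, for every word $\omega$,*
$$Q^\top\Pi Q\xrightarrow{P}P,\qquad \|M_\omega-\Pi QF_\omega Q^\top\Pi\|_F\xrightarrow{P}0 .$$

The main theorem shows that no method can do better.

**Theorem 3.1.** *Suppose that Assumption 3.1 holds. For MSPE, let $\varphi(u)=u^2$. For QLIKE, suppose that $\lambda_0<\infty$ and let $\varphi(u)=\lambda_0u-\log(1+\lambda_0u)$. Denote the loss by $L$, and define*
$$\mathcal R=\operatorname{tr}\varphi(F_{D+1})-\operatorname{tr}\varphi\big(P^{1/2}\bar FP^{1/2}\big). \tag{3.2}$$

*(i) With the infimum taken over all forecasts based on the observed prices, including those that know $C$,*
$$\lim_{m\to\infty}\ \inf_{\widehat\Gamma}\ \sup_{B:\,B^\top B=\lambda C^\top C}E\,L=\mathcal R .$$

*(ii) If $g(F)=\bar F$, the loss of KT-PCA converges in probability to $\mathcal R$.*

*(iii) For any rule $g$, with $\mathcal R$ the value for MSPE,*
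$$\Big\|\sum_\omega\beta_\omega M_\omega-\Psi_{D+1}/\lambda\Big\|_F^2\xrightarrow{P}\mathcal R+\big\|P^{1/2}\{g(F)-\bar F\}P^{1/2}\big\|_F^2 .$$

**Remark 3.2.** The paths in (i) differ only by one common rotation of $\mathbb R^p$. A rotation-equivariant forecast has the same risk at all of them. For such a forecast, $\mathcal R$ is therefore a lower bound at each individual path.

**Remark 3.3.** For MSPE,
$$\mathcal R=\|F_{D+1}-\bar F\|_F^2+\big(\|\bar F\|_F^2-\|P^{1/2}\bar FP^{1/2}\|_F^2\big).$$
The first term is the error of the best rule applied to the true past matrices. The second is the exact cost of having to estimate them. When $\lambda_0=\infty$, the solution is explicit: $P=I-(I+\sum_{l\le D}F_l)^{-1}$.

Part (ii) takes the dynamic rule as given. The next theorem removes that input.

**Theorem 3.2.** *Suppose that $(B_0,\dots,B_D)$ and $(B_1,\dots,B_{D+1})$ both satisfy Assumption 3.1 with the same limit $C$. Fix $k\ge R^2$ and $\tau>0$. Then KT-PCA with the coefficients (2.4) satisfies*
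$$\mathrm{MSPE}\le\mathcal R+c\,\tau+o_P(1),$$
*where $c$ depends only on $C$.*

**Remark 3.4.** By the law of large numbers, the hypothesis holds if the rows of $\sqrt{p/\lambda}\,B_l$ are independent copies of any stationary time series with a finite nonsingular second moment matrix. That series may be nonlinear or have long memory. The optimal risk for a $D$-day window is thus approached with $D+1$ days of data and no knowledge of the dynamics.

We next locate the boundary of predictability and compare it with weighted PCA. For continuous, compactly supported functions $w_l:[0,\infty)\to[0,\infty)$, not all zero, define
$$S_w=\frac1p\sum_{l=1}^D\sum_{j\ge1}w_l(j/\sqrt m)\,y_{lj}y_{lj}^\top . \tag{3.3}$$
Up to scaling and a multiple of $I$, this family contains daily spectral volatility estimators and their rolling-window and kernel averages.

**Theorem 3.3.** *Suppose that Assumption 3.1 holds with $\lambda_0<\infty$, and set*
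$$\kappa=\frac{\lambda_0}2\Big\|\sum_{l=1}^DF_l\otimes F_l\Big\|,\qquad \kappa_1=\frac{\lambda_0}2\max_{\|v\|=1}\sum_{l=1}^D(v^\top F_lv)^2 .$$

*(i) $P\neq0$ if and only if $\kappa>1$. In particular, if $\kappa\le1$, the factor-free forecast $\widehat\Gamma=I$ is asymptotically minimax.*

*(ii) If $\kappa_1<1$, then for every choice of weights and every fixed $k$, the $k$th leading unit eigenvector $x$ of $S_w$ satisfies $Q^\top x\xrightarrow{P}0$.*

The quantity $\kappa$ is the limit of the expression displayed in the Introduction. Section 4 shows that $\kappa/\kappa_1$ can be arbitrarily large.

Finally, linear rules tolerate an estimated idiosyncratic matrix. Whitening by an estimate $\widehat\Sigma$ replaces $y_{lj}$ by $Ty_{lj}$, where $T=\widehat\Sigma^{-1/2}\Sigma^{1/2}$.

**Corollary 3.1.** *Suppose that Assumption 3.1 holds and $F_{D+1}=\sum_{l\le D}\beta_lF_l$. Let $T$ be independent of the data, with $K^{3/2}\|T-I\|\xrightarrow{P}0$. Then KT-PCA with this rule, applied to the $Ty_{lj}$, has $\mathrm{MSPE}\le\mathcal R+o_P(1)$.*

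## 4 A Stationary Example

Consider one factor with $C_k^\top C_l=\theta\rho_{k-l}$, where $\rho$ is an autocorrelation function with $\rho_1\ne0$, and let $\lambda_0<\infty$. Here $\rho_k$ is the cosine of the angle between eigenvectors $k$ days apart.

Products over consecutive days show that $\mathfrak A$ contains every $C_kC_l^\top$ with $k,l\le D$. By Lemma A.1, $P$ is therefore either zero or positive definite on the span of $C_1,\dots,C_D$. The minimax MSPE is $\theta^2-(C_{D+1}^\top PC_{D+1})^2$, which is below $\theta^2$ exactly when $\kappa>1$.

**A speed limit.** The norm in $\kappa$ is the largest eigenvalue of the matrix $(\theta^2\rho_{k-l}^2)_{k,l\le D}$. As $D$ grows, it increases to $\theta^2\sum_{k\in\mathbb Z}\rho_k^2$. Some finite history therefore improves on the factor-free forecast if and only if
$$\frac{\lambda_0\theta^2}2\sum_{k\in\mathbb Z}\rho_k^2>1 .$$
For $\rho_k=\rho^{|k|}$, the sum is $(1+\rho^2)/(1-\rho^2)$. If the sum diverges, factors of every strength $\theta>0$ are predictable.

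**Failure of weighted PCA.** Take $\rho_k=(1+|k|)^{-1/2}$, which is an autocorrelation function by Pólya's criterion. Then $\kappa\asymp\lambda_0\theta^2\log D$. In contrast,
$$\max_{\|v\|=1}\sum_{l\le D}(v^\top C_l)^4=\theta^2\,\big\|(\rho_{k-l})_{k,l\le D}\big\|^2_{\ell_{4/3}\to\ell_4}\le c\,\theta^2$$
uniformly in $D$, by the discrete Hardy–Littlewood–Sobolev inequality (Hardy et al., 1952, Theorem 381). For small $\theta$ and large $D$, the leading eigenvectors of every matrix (3.3) are thus asymptotically orthogonal to the factor, while KT-PCA predicts it.

**The need for products.** Suppose that $C_1,\dots,C_D$ are linearly independent, and let $\sum_l\phi_lC_l$ be the projection of $C_{D+1}$ onto their span. Then $\bar F=\sum_{k,l}\phi_k\phi_lC_kC_l^\top$. This is a linear combination of $F_1,\dots,F_D$ only if at most one $\phi_l$ is nonzero. Loadings that follow a second-order autoregression already require the product $F_DF_{D-1}$.

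## 5 Conclusion

This paper determines how well a large volatility matrix can be predicted when its factor space moves freely, and gives a spectral procedure that attains the limit. Averaging the daily matrices and then extracting eigenvectors can discard all the predictable information. The Kronecker operator (2.3) retains it.

The theory is asymptotic, with a fixed number of days. It assumes loadings that are constant within a period, Gaussian noise, and no drift, jumps, or leverage. Apart from Corollary 3.1, it also assumes that the whitening matrix is known. We have not studied finite-sample performance, for which the choice of candidates will matter.

## Appendix: Proofs

### A.1 Preliminary results

Let $i=(l,j)$ index independent vectors with law (2.2). The frequency $j$ ranges either over $n<j<m$ or over $0\le j<m$; every statement in this subsection holds for both choices. Put
$$\gamma_i=\gamma_j=\lambda/a_j,\quad G_i=\gamma_iC_l^{(p)}C_l^{(p)\top},\quad W_i=G_i(I+G_i)^{-1},\quad \xi_i=Q^\top y_i\sim N(0,I+G_i),$$
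$$\Lambda=I+\frac1p\sum_iG_i,\qquad \mathcal T(V)=\frac1p\sum_iy_iy_i^\top VW_i,\qquad\mathcal H(V)=V\Lambda-\mathcal T(V).$$

We have $a_j\ge1+cj^2/m$, and $a_j\to1+x^2$ when $\pi\eta j/\sqrt m\to x$. Dominated convergence gives
$$\frac1p\sum_j\gamma_j\to\frac2\pi\int_0^\infty\frac{dx}{1+x^2}=1,\qquad \frac1{p^2}\sum_j\gamma_j^2\to0,\qquad h^{(p)}(u):=\frac1p\sum_j\frac{\gamma_j^2u}{1+\gamma_ju}\to h(u). \tag{A.1}$$
The last limit holds for $u\ge0$, and locally uniformly on $(0,\infty)$ by monotonicity. If $\lambda_0<\infty$, then also $p^{-1}\sum_j\gamma_j^2\to\lambda_0/2$.

For $H\succeq0$, define
$$\widetilde W_i(H)=G_i(I+HG_i)^{-1},\qquad A_p(H)=\frac1p\sum_i\{G_i-\widetilde W_i(H)\}.$$
Then $A_p(H)=\sum_lC_l^{(p)}h^{(p)}(C_l^{(p)\top}HC_l^{(p)})C_l^{(p)\top}$. Hence $A_p\to A$ uniformly on compact sets of positive definite matrices.

**Lemma A.1.** *Let $\Theta_\epsilon(H)=I-\{(1+\epsilon)I+A(H)\}^{-1}$. For $\epsilon>0$, this map has a unique positive semidefinite fixed point $P_\epsilon$. As $\epsilon\downarrow0$, $P_\epsilon$ decreases to a solution $P$ of (3.1). This solution dominates every $H$ with $0\preceq H\preceq\Theta_0(H)$. Moreover, $P\in\mathfrak A$, and its range is invariant under $F_1,\dots,F_D$.*

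*Proof.* The functions $h$ and $u/(1+u)$ are operator monotone and operator concave; for $h_\infty$ this follows by taking limits. Thus $\Theta_\epsilon$ is monotone and concave. Its iterates from $I$ decrease and stay above $\epsilon(1+\epsilon)^{-1}I$, where $A$ is continuous. They converge to a fixed point $P_\epsilon\in\mathfrak A+\mathbb RI$. Monotonicity shows that $P_\epsilon$ increases with $\epsilon$ and dominates every $H$ as in the statement.

Let $H_1,H_2$ be fixed points, and let $s$ be the largest number with $H_1\succeq sH_2$. If $s<1$, then
$$H_1\succeq\Theta_\epsilon(sH_2)\succeq sH_2+(1-s)\Theta_\epsilon(0)\succ sH_2,$$
a contradiction. Exchanging $H_1$ and $H_2$ gives uniqueness.

If $\lambda_0<\infty$, the limit $P$ solves (3.1) by continuity. If $\lambda_0=\infty$, it is the matrix in Remark 3.3, which solves (3.1) directly. Since $P\in\mathfrak A+\mathbb RI$, we have $A(P)\in\mathfrak A$, and hence $P\in\mathfrak A$. Finally, $Px=0$ implies $A(P)x=0$. This gives $C_l^\top PC_lC_l^\top x=0$, and so $PF_lx=0$. The kernel of $P$ is therefore invariant, and so is its range. ∎

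We use the following inequality. It combines Theorem 2.10 of Bandeira et al. (2023) with the variational formula of Lehner (1999). Let $X$ be a symmetric $d\times d$ Gaussian matrix, and put $X_0=X-EX$, $\sigma^2=\|EX_0^2\|$, and $v^2=\|\operatorname{Cov}(\operatorname{vec}X)\|$. For any deterministic $N\succ0$, with probability at least $1-e^{-s^2}$,
$$\lambda_{\max}(X)\le\lambda_{\max}\big(N^{-1}+EX+E[X_0NX_0]\big)+c\{(v\sigma)^{1/2}(\log d)^{3/4}+vs\}, \tag{A.2}$$
where $c$ is universal.

**Lemma A.2.** *Let $Z$ be a centered Gaussian matrix of size polynomial in $p$. Suppose that $\|\operatorname{Cov}(\operatorname{vec}Z)\|=O(1/p)$ and $\|EZZ^\top\|+\|EZ^\top Z\|=O(1)$. Let $N_1,N_2\succ0$ satisfy $N_2^{-1}+EZ^\top N_1Z\preceq I$, and suppose that $N_0=N_1^{-1}+EZN_2Z^\top$ is bounded. Then $ZZ^\top\preceq N_0+o_P(1)I$.*

*Proof.* Apply (A.2) to $X=\begin{pmatrix}-N_0&Z\\Z^\top&-I\end{pmatrix}$ with $N=N_1\oplus N_2$. This gives $X\preceq o_P(1)I$. Now take the Schur complement. ∎

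The next lemma is the central step.

**Lemma A.3.** *Let $Q$ be uniformly distributed on the $p\times R$ matrices with orthonormal columns, and fix $\epsilon\in(0,1]$. There is a sequence $t$ with $t/p\to\epsilon$ for which the following holds. Suppose that we observe the $y_i$ and $U=\sqrt t\,Q+Z$, where $Z$ has independent standard normal entries and is independent of $(Q,(y_i))$. Let $\bar Q$ be the posterior mean of $Q$, and let $\mathcal C$ be the posterior covariance of $\operatorname{vec}Q$. Then:*

*(a) $E\|\mathcal C\|_F^2\le Rp^{-1/2}$;*

*(b) $\|\mathcal H(\bar Q)\|_F\le3\sqrt{R\epsilon}+o_P(1)$;*

*(c) both $\bar Q^\top\bar Q$ and $Q^\top\bar Q$ converge in probability to $P_\epsilon$.*

*Proof.* **Step 1: concentration.** In the Gaussian channel, $\frac d{dt}E\|Q-\bar Q\|_F^2=-E\|\mathcal C\|_F^2$ (Payaró and Palomar, 2009, applied conditionally on the $y_i$). Since $0\le E\|Q-\bar Q\|_F^2\le R$, some $t\in[\epsilon p,\epsilon p+\sqrt p]$ satisfies (a).

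Put $Q^0=Q$, and let $Q^1,Q^2$ be further posterior draws, so that the three are independent and identically distributed given the data. Write $\Omega^{ab}=Q^{a\top}Q^b$. For $a\ne b$, expansion around $\bar Q$ gives
$$E\|\Omega^{ab}-\bar Q^\top\bar Q\|_F^2\le c\,E(\|\mathcal C\|_F^2+\|\mathcal C\|)\to0. \tag{A.3}$$
The same bound holds for $Q^\top\bar Q-\bar Q^\top\bar Q$.

**Step 2: the posterior mean is nearly a null vector.** We have $(I+QG_iQ^\top)^{-1}=I-QW_iQ^\top$, and the determinant does not depend on $Q$. Hence the posterior density is proportional to
$$\exp\{\tfrac p2\langle Q,\mathcal T(Q)\rangle+\sqrt t\,\langle U,Q\rangle\}.$$
Let $\nabla=p\mathcal T(Q)+\sqrt t\,U$ be the gradient of the exponent. Integrate the entry $Q_{bk}$ by parts along the rotation field $(e_ae_b^\top-e_be_a^\top)Q$, which preserves the uniform law. Summing over $b$ gives the exact identity
$$E(\nabla-Q\nabla^\top Q\mid\text{data})=(p-1)\bar Q .$$

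Next,
$$\frac1p\nabla^\top Q=\frac1p\sum_iW_i\xi_i\xi_i^\top+\frac{\sqrt t}pU^\top Q .$$
The matrices $W_i\xi_i\xi_i^\top$ are independent, with means $G_i$ and $L^2$ norms $O(\gamma_i)$. By (A.1), $p^{-1}\nabla^\top Q=\Lambda-I+\epsilon I+o(1)$ in $L^2$. Consequently,
$$\mathcal T(\bar Q)+\frac{\sqrt t}pU=\bar Q(\Lambda+\epsilon I)+o(1), \tag{A.4}$$
where the Frobenius norm of the remainder tends to zero in $L^2$. Part (b) follows, since $\|\bar Q\|_F\le\sqrt R$ and $t\|U\|_F^2/p^2\xrightarrow{P}R\epsilon(1+\epsilon)$.

**Step 3: localization.** We have $t^{-1/2}U^\top Q\to I$ in $L^2$, so $t^{-1/2}U^\top\bar Q\to I$ by conditioning. Also $U^\top U/t\xrightarrow{P}(1+1/\epsilon)I$. Hence
$$\{\epsilon/(1+\epsilon)-o_P(1)\}I\preceq\bar Q^\top\bar Q\preceq I .$$
Let $\mathcal K=\{H:\epsilon I/3\preceq H\preceq I\}$. Let $H^{ab}$ and $\bar H$ be the points of $\mathcal K$ nearest to $\Omega^{ab}$ and $\bar Q^\top\bar Q$. All these matrices are bounded, and by (A.3) their differences tend to zero in $L^2$.

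On $\mathcal K$ we have
$$\|\widetilde W_i(H)\|\le\min(\|G_i\|,3/\epsilon),\qquad \widetilde W_i(H)-\widetilde W_i(H')=\widetilde W_i(H)(H'-H)\widetilde W_i(H').$$
The following functions are therefore bounded and Lipschitz on $\mathcal K$, uniformly in $i$ and $p$:
$$L_i(H)=(I+G_i)(I+HG_i)^{-1}=I+(I-H)\widetilde W_i(H),$$
$$\Delta_p(H)=(I-H)\{A_p(H)+\epsilon I\}-H .$$
Since $L_i(H)HG_i=H\widetilde W_i(H)+G_i-\widetilde W_i(H)$, we also have
$$\frac1p\sum_iL_i(H)HG_i-H(\Lambda+\epsilon I)+\epsilon I=\Delta_p(H). \tag{A.5}$$

**Step 4: the fixed-point equation.** Write $\xi_i^a=Q^{a\top}y_i$. The gradient in $y_i$ of the log posterior weight of $Q^a$ is $Q^aW_i\xi_i^a$. Apply Gaussian integration by parts in $y_i$, conditionally on $Q^0$. For every bounded scalar function $f$, this gives
$$E\,f(Q^0,Q^1)\Big\{(I+G_i)^{-1}\xi_i^0\xi_i^{1\top}+\Omega^{02}W_i\xi_i^2\xi_i^{1\top}-\Omega^{01}(I+W_i\xi_i^1\xi_i^{1\top})\Big\}=0 .$$
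By linearity, we may multiply the expression in braces on the left by $L_i(H^{01})$ and on the right by $W_i$, and take its inner product with $\Delta_p(H^{01})$. We then sum over $i$ and divide by $p$.

Each $\xi_i^a\xi_i^{b\top}W_i$ has $L^2$ norm $O(\gamma_i)$, and $p^{-1}\sum_i\gamma_i$ is bounded. By Cauchy–Schwarz, the matrices $\Omega^{ab}$, $H^{ab}$ and $\bar H$ can thus be substituted for one another at a total cost of $o(1)$.

In the second term, replace $H^{01}$ and $\Omega^{02}$ by $H^{21}$, and exchange the labels $0$ and $2$. It then combines with the first term, because
$$L_i(H)\{(I+G_i)^{-1}+HW_i\}=I .$$

In the third term, replace $\Omega^{01}$ by $H^{01}$ and $\xi_i^1\xi_i^{1\top}$ by $I+G_i$. The second replacement is justified by
$$E\sup_{H\in\mathcal K}\Big\|\frac1p\sum_iL_i(H)HW_i(\xi_i^1\xi_i^{1\top}-I-G_i)W_i\Big\|_F\to0 .$$
Indeed, $(\xi_i^1)$ has the same law as $(\xi_i)$, so the variance at each $H$ tends to zero by (A.1). The Lipschitz constant in $H$ is bounded in $L^1$, and $\mathcal K$ is compact.

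Since $p^{-1}\sum_i\xi_i^0\xi_i^{1\top}W_i=Q^\top\mathcal T(Q^1)$, averaging over $Q^1$ now yields
$$E\Big\langle\Delta_p(\bar H),\;Q^\top\mathcal T(\bar Q)-\frac1p\sum_iL_i(\bar H)\bar HG_i\Big\rangle\to0 .$$
By (A.4), $Q^\top\mathcal T(\bar Q)=\bar H(\Lambda+\epsilon I)-\epsilon I+o(1)$ in $L^2$. Together with (A.5), this gives $E\|\Delta_p(\bar H)\|_F^2\to0$.

The uniform limit of $\Delta_p$ on $\mathcal K$ is continuous, and by Lemma A.1 it vanishes only at $P_\epsilon$. This proves (c). ∎

### A.2 Proof of Proposition 3.1

Use the frequencies $j>n$. The projection $\Pi$ is rotation-equivariant, so the law of $Q^\top\Pi Q$ does not depend on $Q$. For the first assertion, we may therefore take $Q$ uniform and apply Lemma A.3.

Let the columns of $J$ be an orthonormal basis of the range of $P$, and let $q$ be its dimension. If $q=0$, Steps 1 and 2 are unnecessary. Choose factorizations $J^\top F_lJ=C_l'C_l'^\top$ with each $C_l'$ of full column rank. A prime denotes a quantity formed from the candidate $C'$. By invariance of the range, $P'=J^\top PJ\succ0$ solves (3.1) for $C'$. Moreover,
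$$\mathcal H_{C'}(VJ)=\mathcal H_C(V)J, \tag{A.6}$$
where $\mathcal H_C$ is formed from $C_1,\dots,C_D$.

**Step 1: a spectral gap.** Let $z_i\sim N(0,I_{p-R})$ be the coordinates of $y_i$ orthogonal to $Q$. The compression of $\mathcal H_{C'}$ to $\{V:Q^\top V=0\}$ is $\Lambda'\otimes I-ZZ^\top$, where $Z$ has block columns $p^{-1/2}W_i'^{1/2}\otimes z_i$.

Put $N=I-P'/2$, and apply Lemma A.2 with
$$N_1=N\otimes I,\qquad N_2=\bigoplus_i(I-W_i'^{1/2}NW_i'^{1/2})^{-1}.$$
Its conditions follow from $\|W_i'\|\le\min(1,c\gamma_i)$, (A.1), and $m=O(p^2)$. Since $W_i'(I-NW_i')^{-1}=\widetilde W_i'(P'/2)$, the compression is at least
$$\{A'(P'/2)-\tfrac12P'(I-P'/2)^{-1}\}\otimes I-o_P(1)I .$$
Concavity gives $A'(P'/2)\succeq\frac12P'(I-P')^{-1}$, so the matrix in braces is at least $P'^2/4$. The subspace has codimension $Rq$. Thus, for some $\delta>0$ and with probability tending to one, $\mathcal H_{C'}$ has at most $Rq$ eigenvalues below $2\delta$.

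**Step 2: continuity in the candidate.** Let $b_i=\gamma_i/(1+\gamma_i)$. For a candidate $\widetilde C$, the matrix $\widetilde G_{lj}(I+\widetilde G_{lj})^{-1}$ in (2.3) equals
$$b_i\,\widetilde C_l\{(1-b_i)I+b_i\widetilde C_l^\top\widetilde C_l\}^{-1}\widetilde C_l^\top .$$
The factor multiplying $b_i$ is continuous at any $\widetilde C_l$ of full column rank, uniformly in $b_i\in[0,1]$. Also,
$$\Big\|\frac1p\sum_ib_iy_iy_i^\top\Big\|\le\frac2p\sum_ib_i\|\xi_i\|^2+\Big\|\frac2p\sum_ib_iz_iz_i^\top\Big\| .$$
The right side is bounded by a constant with probability tending to one. This follows from (A.1) and from Lemma A.2 with $N_1=I/2$ and $N_2=2I$.

It follows that $\|\mathcal H-\mathcal H_C\|=o_P(1)$. It also follows that, for each $\epsilon$, some fixed rational candidate satisfies $\|\mathcal H_{\widetilde C}-\mathcal H_{C'}\|\le\min(\delta,\sqrt\epsilon)$ with probability tending to one. This candidate is eventually in the list.

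**Step 3: the projection captures the posterior mean.** On these events, once $K\ge Rq$, every eigenvalue of $\mathcal H_{\widetilde C}$ that is not retained is at least $\delta$. By (A.6) and Lemma A.3(b),
$$\|(I-\Pi)\bar QJ\|_F\le\delta^{-1}\|\mathcal H_{\widetilde C}(\bar QJ)\|_F\le4\sqrt{R\epsilon}/\delta+o_P(1).$$
By Lemma A.3(c), $\|\bar Q(I-JJ^\top)\|_F^2$ converges to $\operatorname{tr}\{P_\epsilon(I-JJ^\top)\}$, which vanishes as $\epsilon\downarrow0$. Hence
$$\|(I-\Pi)\bar Q\|_F\le\zeta(\epsilon)+o_P(1),\qquad\text{where }\zeta(\epsilon)\to0\text{ as }\epsilon\downarrow0. \tag{A.7}$$

Since $\Pi$ is a function of the data, Lemma A.3(a) gives
$$E\|\Pi(Q-\bar Q)\|_F^2=E\langle I_R\otimes\Pi,\mathcal C\rangle\le RK^{3/2}p^{-1/4}\to0 .$$
So $\|\Pi Q-\bar Q\|_F\le\zeta(\epsilon)+o_P(1)$. Applying Lemma A.3(c) and letting $\epsilon\downarrow0$ proves that $Q^\top\Pi Q\xrightarrow{P}P$.

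**Step 4: products.** For $j\le n$, the matrices $(a_jI+\Psi_l)/\lambda$ are bounded in operator norm. Hence, for any deterministic matrix $M$,
$$E\langle S_l-\Psi_l/\lambda,M\rangle^2\le c\|M\|_F^2/n. \tag{A.8}$$
The projection $\Pi$ is independent of $S_l$, and $K^6/n\to0$. Therefore $\widehat F_l=\Pi QF_lQ^\top\Pi+o_P(1)$ in Frobenius norm.

By polar decomposition, $\Pi Q=V+o_P(1)$, where $V=OP^{1/2}$ and $O^\top O=I$. Equation (3.1) gives
$$\sum_lVF_lV^\top h(VF_lV^\top)=VA(P)V^\top=OP^2(I-P)^{-1}O^\top .$$
The function $\psi$ is the inverse of $u^2/(1-u)$, and $uh_\lambda(u)$ converges uniformly on bounded sets to the continuous function $uh(u)$. Thus $\|\widehat P-VV^\top\|\xrightarrow{P}0$.

On bounded sets, $u^2\le c\,uh_\lambda(u)$. With probability tending to one, it follows that
$$\widehat F_l^2\preceq c\,\widehat P^2(I-\widehat P)^{-1}\preceq c'\widehat P^2 .$$
Hence $T_l=\widehat P^+\widehat F_l$ is bounded in operator norm, and $\widehat PT_l=\widehat F_l$. Using $V^\top=P^+V^\top VV^\top$, we obtain
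$$V^\top T_l=P^+V^\top\widehat F_l+o_P(1)=P^+PF_lV^\top+o_P(1)=F_lV^\top+o_P(1).$$
The last equality uses invariance of the range of $P$. Since $M_\omega=\widehat F_{l_1}T_{l_2}\cdots T_{l_k}$, induction gives $\|M_\omega-VF_\omega V^\top\|_F\xrightarrow{P}0$. ∎

### A.3 Proof of Theorem 3.1

Write $\Gamma_{D+1}=I+\lambda M$ and $\widehat\Gamma=I+\lambda\widehat M$. Both losses have the form
$$\operatorname{tr}\varphi(M)-\operatorname{tr}\varphi(\widehat M)-\langle\varphi'(\widehat M),M-\widehat M\rangle, \tag{A.9}$$
with $\lambda$ in place of $\lambda_0$ for QLIKE; this does not affect the limits below. On $[0,\infty)$, $\varphi$ is convex and $\varphi'$ is Lipschitz with $\varphi'(0)=0$. Thus $\operatorname{tr}\varphi$ and (A.9) are Lipschitz on Frobenius-bounded sets of positive semidefinite matrices, uniformly in $p$.

**Parts (ii) and (iii).** Put $V=\Pi Q$, so that $Q^\top V=V^\top V\xrightarrow{P}P$. By Proposition 3.1, the squared error in (iii) converges to
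$$\|F_{D+1}\|_F^2-2\langle F_{D+1},Pg(F)P\rangle+\|P^{1/2}g(F)P^{1/2}\|_F^2 .$$
Since $Pg(F)P\in\mathfrak A$, we may replace $F_{D+1}$ by $\bar F$ in the inner product. Completing the square proves (iii).

We show below that $\bar F\succeq0$. In (ii), we therefore have $\widehat M=V\bar FV^\top+o_P(1)$. The last term of (A.9) converges to
$$\big\langle P^{1/2}\varphi'(P^{1/2}\bar FP^{1/2})P^{1/2},\;F_{D+1}-\bar F\big\rangle ,$$
which is zero because its first argument lies in $\mathfrak A$. This proves (ii).

Rescaling $\widehat M$ when its Frobenius norm exceeds $\|F_{D+1}\|_F$ makes the loss bounded without changing its limit. The risk of the resulting forecast does not depend on $Q$. This proves the upper bound in (i).

**The lower bound.** Reveal $X(1),\dots,X(D)$. The data for day $l$ then reduce to the daily return, which is $N(0,\Gamma_l)$, and an independent Brownian bridge observed with noise. The covariance matrix of a standard bridge at the points $k/m$ has eigenvalues $\{4m\sin^2(\pi j/2m)\}^{-1}$. The enlarged experiment is thus equivalent to (2.2) with $0\le j<m$. Give $Q$ the uniform prior.

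Let $\mathbb G$ be the group of orthogonal matrices that commute with $F_1,\dots,F_D$. Let $F^\circ\succeq0$ be the average of $OF_{D+1}O^\top$ over $O\in\mathbb G$. The prior and the likelihood are invariant under $Q\mapsto QO$. Hence $QF_{D+1}Q^\top$ and $QF^\circ Q^\top$ have the same posterior mean.

The group $\mathbb G$ spans the commutant of $\mathfrak A$, since it contains the spectral reflections of its symmetric elements and the exponentials of its skew elements. By the double commutant theorem, $F^\circ$ is the orthogonal projection of $F_{D+1}$ onto $\mathfrak A+\mathbb RI$. So $F^\circ-\bar F$ is a multiple of the projection onto the common kernel of $F_1,\dots,F_D$. In particular,
$$\bar F\succeq0,\qquad P^{1/2}F^\circ P^{1/2}=P^{1/2}\bar FP^{1/2}.$$

The posterior mean is the Bayes rule for both losses. By (A.9), the Bayes risk is
$$\operatorname{tr}\varphi(F_{D+1})-E\operatorname{tr}\varphi\big(E[QF^\circ Q^\top\mid(y_i)]\big).$$
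By Jensen's inequality, this can only decrease if we also condition on the matrix $U$ of Lemma A.3. The conditional mean then differs from $\bar QF^\circ\bar Q^\top$ by at most $\|F^\circ\|_F\|\mathcal C\|_F$ in Frobenius norm. By Lemma A.3(a) and (c), the lower limit of the Bayes risk is at least
$$\operatorname{tr}\varphi(F_{D+1})-\operatorname{tr}\varphi(P_\epsilon^{1/2}F^\circ P_\epsilon^{1/2}).$$
Letting $\epsilon\downarrow0$ gives $\mathcal R$. ∎

### A.4 Proofs of Theorem 3.2 and Corollary 3.1

*Proof of Theorem 3.2.* The matrices $M_\omega^-$ are independent of $S_D$. Apply (A.8) and Theorem 3.1(iii) to the earlier window. Apart from a term free of $\beta$, the quadratic objective (2.4) converges coefficientwise in probability to
$$\|P^{1/2}\{g_\beta(F)-\bar F\}P^{1/2}\|_F^2+\tau\|\beta\|^2 ,$$
where $g_\beta$ is the rule with coefficients $\beta$. This function is strictly convex, so $\widehat\beta$ converges in probability to its minimizer.

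The spans of the words of length at most $k$ increase strictly with $k$ until they equal $\mathfrak A$, and $\dim\mathfrak A\le R^2$. Hence $g_{\beta^*}(F)=\bar F$ for some $\beta^*$ supported on words of length at most $R^2$. The minimum is therefore at most $\tau\|\beta^*\|^2$. Now apply Theorem 3.1(iii) to the later window. Taking the positive part cannot increase the squared error. ∎

*Proof of Corollary 3.1.* Replacing $y_i$ by $Ty_i$ changes the operator of each fixed candidate by $o_P(1)$ in norm. Lemma A.3(b), Lemma A.3(c), and Steps 1 and 2 of Section A.2 concern rotation-invariant quantities, so they hold for every fixed $Q$. Hence (A.7) remains valid for the new projection $\Pi$.

By (A.8) and the bound $\|\Pi(TT^\top-I)\Pi\|_F\le K^{3/2}\|TT^\top-I\|$, we have
$$\sum_l\beta_l\widehat F_l=\Pi QF_{D+1}Q^\top\Pi+o_P(1).$$
Among matrices of the form $\Pi M\Pi$, the one on the right is nearest to $QF_{D+1}Q^\top$. Its squared error is thus at most that of $\Pi\bar QF_{D+1}\bar Q^\top\Pi$. By (A.7) and Lemma A.3(c), the latter tends to $\mathcal R$ as $m\to\infty$ and then $\epsilon\downarrow0$. ∎

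### A.5 Proof of Theorem 3.3

**Part (i).** The map $\mathcal L(H)=\frac{\lambda_0}2\sum_{l\le D}F_lHF_l$ is self-adjoint and positive semidefinite for the Frobenius inner product, with norm $\kappa$. Since $h(u)\le\lambda_0u/2$, we have $A(P)\preceq\mathcal L(P)$. If $P\ne0$, then
$$\kappa\|P\|_F^2\ge\langle P,A(P)\rangle=\operatorname{tr}\{P^2(I-P)^{-1}\}>\|P\|_F^2 .$$

Conversely, suppose that $\kappa>1$. The limit $H=\lim_k\kappa^{-k}\mathcal L^k(I)\succeq0$ exists and satisfies $\mathcal L(H)=\kappa H$. It is nonzero, because $\|\mathcal L^k(M)\|\le\|M\|\,\|\mathcal L^k(I)\|$ for every matrix $M$. Its range is invariant under each $F_l$.

Hence $\Theta_0(sH)=s\kappa H+O(s^2)$, with all terms supported on the range of $H$. For small $s>0$, this dominates $sH$. Lemma A.1 then gives $P\succeq sH$.

**Part (ii).** Write $w_i=w_l(j/\sqrt m)$, and let $\bar w$ be the largest value of the weight functions. Only $O(p)$ of the $w_i$ are nonzero. For $0<u<1/\bar w$, define
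$$\chi(u)=\frac1u+\lim\frac1p\sum_i\widetilde w_i,\qquad\widetilde w_i=\frac{w_i}{1-uw_i}.$$

Up to a perturbation of bounded rank, $S_w$ is a weighted Wishart matrix. Its empirical spectral distribution converges to a law with upper endpoint $\chi_*=\inf\chi$ (Silverstein and Bai, 1995; Silverstein and Choi, 1995). The $k$th largest eigenvalue of $S_w$ is therefore at least $\chi_*-o_P(1)$.

Fix $\delta>0$. The function $\chi$ is convex and diverges at zero, so we can choose $u$ with $\chi(u)\le\chi_*+\delta$ and $\chi'(u)\le0$. The second condition says that $\lim p^{-1}\sum_i\widetilde w_i^2\le u^{-2}$. Cauchy–Schwarz, applied to each quadratic form, gives
$$\Big\|\frac1p\sum_i\widetilde w_iG_i\Big\|\le\frac{\sqrt{\kappa_1}}u+o(1).$$

Let $s=(1-\sqrt{\kappa_1})\bar w/2$, which does not depend on $\delta$. Apply Lemma A.2 to the matrix $Z$ with columns $\sqrt{w_i/p}\,y_i$, taking
$$N_1=u(I-QQ^\top)+s^{-1}QQ^\top,\qquad N_2=(I-EZ^\top N_1Z)^{-1}.$$
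Here $EZ^\top N_1Z$ is diagonal with entries $w_i\{u+O(1/p)\}$. We obtain
$$S_w\preceq\chi(u)I+Q\Big\{(s-u^{-1})I+\frac1p\sum_i\widetilde w_iG_i\Big\}Q^\top+o_P(1)I\preceq\{\chi_*+\delta+o_P(1)\}I-sQQ^\top .$$
Evaluating both sides at the $k$th leading eigenvector gives $s\|Q^\top x\|^2\le\delta+o_P(1)$. Since $\delta$ is arbitrary, the claim follows. ∎
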